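# Optimal Consistency Constants for Learning-to-Defer with Expert-Conditional Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning-to-defer with advice, a policy selects one of $J$ experts and at most one of $K$ paid sources, giving $N=J(K+1)$ actions. Montreuil et al. (2026a) proved a consistency bound with coefficient $\sqrt N$ for their reference-conditional surrogate. We extend that surrogate by conditioning each action on the earlier members of a group. Our bound replaces $N$ by twice the number of groups, and in its leading term this number multiplies only the variance left unexplained by the reference. The gain survives at finite sample sizes: the factor of order $N$ in the sample complexity becomes $8K$ with one source per record and $8$ with all sources. Larger groups need more logits, and we prove that this cost is necessary. For every number of outputs $D\ge 2N-1$, every advice budget and every residual variance, the construction is optimal up to universal constants among all convex surrogates trained without knowledge of the fees.

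## 1 Introduction

A system that routes inputs to experts, and buys information for them, has to estimate the losses of many expert–source pairs. Prices change, so it is useful to fit these losses once and add the fees at decision time. The amount of data this requires should grow as slowly as possible with the number of pairs.

Reference-conditional classification (Montreuil et al., 2026a) follows this design. It uses $2N-1$ logits and can be trained from one source per record. Its consistency theorem bounds excess decision risk by the square root of excess surrogate risk, with coefficient $\sqrt N$ for the best reference weight. The theorem does not reward an informative reference, and it gives no finite-sample guarantee. It also leaves open whether the factor $N$ belongs to the problem or to the surrogate.

That question needs a scale-free formulation, since multiplying a loss by $N$ removes the coefficient without changing the fitted model. We use the smallest $\Lambda$ for which empirical minimization over a well-specified finite class $\mathcal H$ guarantees excess decision risk $\sqrt{\Lambda\log(4|\mathcal H|/\delta)/n}$, in units of the task-loss bound. We call $\Lambda$ the *learning constant*.

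We propose *grouped reference-conditional classification* and determine the best learning constant. Allow $D\ge 2N-1$ outputs and $m$ sources per record, and suppose the variance left after conditioning on the reference is at most $v$. The optimum over all convex, fee-independent surrogates and all decoders is
$$
\Lambda^\star\;\asymp\;1+v\left(\frac Km+\frac{N}{\log(1+D/N)}\right).
$$
The grouped surrogate attains this order without knowing $v$.

**Contributions.** **(i)** We prove a lower bound for every convex fee-independent surrogate. In particular, no reweighting of the original surrogate removes the factor $N$. **(ii)** We prove a consistency theorem for the grouped surrogate. It contains the original theorem and gives a new variance-dependent bound for the original loss. **(iii)** We prove a finite-sample bound under limited advice that holds for all fees simultaneously and matches the lower bound.

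## 2 Related Work

The setting, reference conditioning and the treatment of bounded losses by a shared uniform variable come from Montreuil et al. (2026a). For deferral without advice, Montreuil et al. (2026b) obtain a consistency coefficient independent of the number of experts by fixing the weight of each binary cross-entropy term. The total weight then grows with the number of experts. In our setting, every weighted sum of such terms has learning constant $\Omega(N)$.

Linear consistency bounds are known for losses designed for one target (Cao et al., 2025; Mohri and Zhong, 2026; Liu et al., 2026). Here a target includes the fees, so those results address a different requirement from a single fit valid for all fees. Ramaswamy and Agarwal (2016) and Nueve et al. (2024) study how many outputs consistency needs. We study how further outputs reduce the sample size. Osokin et al. (2017) stress that calibration functions must be compared together with the scale of the loss.

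Our grouped loss is a composite likelihood (Lindsay, 1988). It combines probabilistic classifier chains (Dembczyński et al., 2010) with label subsets (Tsoumakas and Vlahavas, 2007). Its analysis uses the Hellinger method for likelihoods (Zhang, 2006) and the change of measure behind first- and second-order bounds (Foster and Krishnamurthy, 2021; Wang et al., 2024).

The lower bound is the main new argument. It draws on three known ideas. The first is the link between exponential moments, mixability and fast rates (Mehta and Williamson, 2014; van Erven et al., 2015). The second is that strong convexity in the maximum norm forces a range linear in the dimension (see Sidford and Tian, 2018). The third is the shrinking argument for universal portfolios (Blum and Kalai, 1999).

## 3 Preliminaries

A record consists of an input $X$, a label $Y$ and advice $A=(A^1,\dots,A^K)$, where $K\ge1$. Action $i=(j,k)$ gives source $k$ to the fixed expert $j$, with $k=0$ meaning no advice. Its task loss is $Bd_i$, where $d_i\in[0,1]$, and its cost is $Bd_i+\beta_j+\gamma_k$. Fees are nonnegative and $\gamma_0=0$. A policy sees only $X$. Put $\mu_i(x)=\mathbb E[d_i\mid X=x]$. The Bayes policy minimizes $B\mu_i(x)+\beta_j+\gamma_k$.

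Training always reveals the no-advice losses. Acquiring source $k$ reveals $d_{j,k}$ for all $j$. For a model $h$, let $\operatorname{Reg}(h)$ be the expected cost of its decoded policy minus the Bayes risk. Let $\operatorname{Exc}(h)$ be its surrogate risk minus the infimum over measurable models. Logarithms are natural.

**Binary outcomes and residual variance.** Draw one uniform variable $U\in[0,1]$, independent of the record, and set $Z_i=\mathbf 1\{U\le d_i\}$. Then $\mathbb E[Z_i\mid X]=\mu_i(X)$. Fix a no-advice reference action $i_0$ and write $Z_0=Z_{i_0}$. Define
$$
V_i(x)=\mathbb E\big[(Z_i-\mathbb E[Z_i\mid Z_0,X])^2\mid X=x\big],\qquad V=\mathbb E\max_iV_i(X).
$$
Always $V\le1/4$ and $V_i(x)\le\mathbb E[|d_i-d_{i_0}|\mid X=x]$.

**Reference-conditional classification.** Let $\phi(u,z)=\log(1+e^u)-zu$. The original surrogate is
$$
\Phi_{\mathrm{RC},\alpha}=\mathbb E_U\Big[\alpha\,\phi(g,Z_0)+\frac1N\sum_{i\ne i_0}\phi(h_{i,Z_0},Z_i)\Big].
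$$
Its logits determine estimates $\widehat\mu_i$, and its decoder minimizes $B\widehat\mu_i+\beta_j+\gamma_k$.

**Theorem 1 (Montreuil et al., 2026a).** *For $\alpha>0$, every model with finite logits satisfies*
$$\operatorname{Reg}(h)\le B\sqrt{\max\{N,2/\alpha\}\operatorname{Exc}(h)}.$$

## 4 Grouped Reference Conditioning

### 4.1 Surrogates and Their Learning Constants

We first specify the methods to be compared.

**Definition 1 (Fee-independent surrogate).** A surrogate with $D\ge1$ outputs and budget $m\in\{1,\dots,K\}$ consists of:

- a convex output set $\Theta\subseteq\mathbb R^D$;
- a random plan $W$ with finitely many values, drawn afresh for each record and independently of it, which acquires at most $m$ sources in expectation;
- losses $\Phi_W(\theta,d)\in[0,\infty)$ that depend on $d$ only through its revealed coordinates;
- a possibly randomized decoder that maps $\theta$ and the fees to an action.

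The surrogate is *convex* if every $\Phi_W(\cdot,d)$ is convex. A model is a measurable map from inputs to $\Theta$.

This includes $\Phi_{\mathrm{RC},\alpha}$ and its inverse-probability-weighted version with fixed acquisition probabilities. For a finite class of models, write $\varepsilon_{\mathcal H}=\min_{h\in\mathcal H}\operatorname{Exc}(h)$.

**Definition 2 (Learning constant).** Fix $v\in[0,1]$. A number $\Lambda>0$ is *admissible* if there are $t_0>0$ and functions $\omega_{n,\delta}$, continuous and zero at $0$, with the following property. Take any problem with $V\le v$, any fees and any finite class $\mathcal H$. Take $n$ independent records and $\delta\in(0,1)$ such that $t=\log(4|\mathcal H|/\delta)/n\le t_0$. Then, with probability at least $1-\delta$, every empirical minimizer $\widehat h\in\mathcal H$ satisfies
$$
\operatorname{Reg}(\widehat h)\le B\big(\sqrt{\Lambda t}+\omega_{n,\delta}(\varepsilon_{\mathcal H})\big).
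$$
The *learning constant* $\Lambda_v(\Phi)$ is the infimum of the admissible numbers, or $\infty$ if there are none.

Rescaling $\Phi$ does not change $\Lambda_v(\Phi)$. The value $\Lambda_1(\Phi)$ covers all problems.

### 4.2 Limitations of Surrogates with Few Outputs

**Theorem 2 (Lower bound).** *Every fee-independent surrogate with budget $m$ satisfies*
$$
\Lambda_v(\Phi)\ge\max\Big\{\frac14,\ \frac{vK}{4m}\Big\}. \tag{1}
$$
*If it is convex and has $D$ outputs, then*
$$
\Lambda_v(\Phi)\ge\frac{vJK}{64\log\big(11(1+D/(JK))\big)}. \tag{2}
$$
*Without convexity, if the functions $d\mapsto\mathbb E_W\Phi_W(\theta,d)$, $\theta\in\Theta$, have pseudo-dimension at most an integer $D'\ge1$, then*
$$
\Lambda_1(\Phi)\ge\frac{JK}{64\log(47D')}. \tag{3}
$$

The proof is in Appendix A. Because the fees can place a decision threshold anywhere, the optimal surrogate risk must be strongly concave in each action's mean loss. Consequently, no output can fit a large set of error patterns well. Stability of empirical minimization has the opposite effect: any $s$ patterns can be fitted together with loss about $\log s$. A volume argument shows that both can hold only in high dimension.

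For the original surrogate, $D\le4JK$, so (2) gives $\Lambda_1\ge JK/257$. This holds for all weights, all decoders and all budgets. The proof uses binary labels, at most two inputs and classes of at most two models with $\varepsilon_{\mathcal H}\to0$.

### 4.3 Grouped Reference-Conditional Classification

#### 4.3.1 Learning errors within a group

Partition the $N-1$ non-reference actions into nonempty ordered groups $G_1,\dots,G_L$. For $i\in G_l$, let $Z_{\prec i}$ list $Z_0$ and the outcomes of the actions that precede $i$ in $G_l$. The model outputs a reference logit $g$, and a logit $h_{i,u}$ for each possible value $u$ of $Z_{\prec i}$.

**Definition 3 (Full grouped surrogate).** For weights $\alpha,w>0$, let
$$
\Phi_{\alpha,w}=\alpha\phi_0+w\sum_{l=1}^L\phi_l,\qquad
\phi_0=\mathbb E_U\,\phi(g,Z_0),\qquad
\phi_l=\mathbb E_U\sum_{i\in G_l}\phi(h_{i,Z_{\prec i}},Z_i).
$$

The loss is smooth and convex in the logits. For binary task losses it has $N$ cross-entropy terms, as the original does. For general losses, $\phi_l$ averages over at most $|G_l|+2$ patterns. Singleton groups with $w=1/N$ give exactly $\Phi_{\mathrm{RC},\alpha}$.

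#### 4.3.2 Choosing an action

The sigmoids of the logits are successive conditional probabilities. They define a law $Q_l(\cdot\mid x)$ for $Z^{(l)}=(Z_0,(Z_i)_{i\in G_l})$, and
$$
\phi_0+\phi_l=-\mathbb E_U\log Q_l(Z^{(l)}\mid X). \tag{4}
$$
All these laws have the same reference marginal $\widehat\mu_{i_0}$. For $i\in G_l$, set $\widehat\mu_i=Q_l(Z_i=1\mid x)$. The decoder minimizes $B\widehat\mu_i+\beta_j+\gamma_k$.

#### 4.3.3 Guarantees

**Theorem 3 (Consistency of the grouped surrogate).** *Let $\kappa=1$ if all groups are singletons and $\kappa=2$ otherwise. Put $c=\max\{1/\alpha,1/w\}$. For every problem, all fees and every model with finite logits and $\varepsilon=\operatorname{Exc}(h)<\infty$,*
$$
\operatorname{Reg}(h)\le B\min\left\{\sqrt{\max\Big\{\frac\kappa w,\frac2\alpha\Big\}\,\varepsilon},\quad \sqrt{\frac{2\varepsilon}\alpha}+4\sqrt{cV\varepsilon}+2c\varepsilon\right\}.
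$$

The proof is in Appendix B.1. For the original surrogate, the first bound is Theorem 1. With $\alpha=1$, the second reads
$$
\operatorname{Reg}(h)\le B\big(\sqrt{2\varepsilon}+4\sqrt{NV\varepsilon}+2N\varepsilon\big).
$$
The leading coefficient therefore falls when the reference explains the other outcomes.

For general groups, take $\alpha=1$ and $w=1/L$. The first bound becomes $B\sqrt{2L\varepsilon}$. We next show that this smaller coefficient yields a smaller sample size.

### 4.4 Learning from Limited Advice

**Definition 4 (Limited grouped surrogate).** Let $W=(W_1,\dots,W_L)$ be a finitely valued random probability vector, independent of the record, with $\mathbb EW_l=1/L$. Acquire the sources used by the groups with $W_l>0$, and train with
$$
\widetilde\Phi=\phi_0+\sum_{l=1}^LW_l\phi_l .
$$

Its population risk is that of $\Phi_{1,1/L}$. Constant weights give full training. Putting all weight on a uniformly chosen group requires only that group's sources.

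**Theorem 4 (Finite-sample consistency).** *Let $\mathcal H$ be a finite class, $n\ge1$ and $\delta\in(0,1)$. Put*
$$\tau=\frac{\log(4|\mathcal H|/\delta)}n+\frac{\varepsilon_{\mathcal H}}\delta .$$
*With probability at least $1-\delta$, every empirical minimizer of $\widetilde\Phi$ over $\mathcal H$ satisfies, simultaneously for all fees,*
$$
\operatorname{Reg}(\widehat h)\le B\min\Big\{\sqrt{8L\tau},\ \ \sqrt{8\tau}+\sqrt{32LV\tau}+4L\tau\Big\}.
$$
*In particular, $\Lambda_v(\widetilde\Phi)\le\min\{8L,\ 16+64vL\}$.*

The proof is in Appendix B.2. By (4), the loss is an average of negative log-likelihoods. Its exponential moments are therefore controlled whatever the group sizes. Taking the largest groups that the outputs and the budget permit matches Theorem 2.

**Theorem 5 (Optimal learning constant).** *Let $D\ge2N-1$, $m\in\{1,\dots,K\}$ and $v\in[0,1]$. Let $\Lambda^\star$ be the infimum of $\Lambda_v(\Phi)$ over convex fee-independent surrogates with $D$ outputs and budget $m$. Then*
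$$
\frac1{648}\ \le\ \frac{\Lambda^\star}{1+v\Big(\dfrac Km+\dfrac N{\log(1+D/N)}\Big)}\ \le\ 128 .
$$
*One limited grouped surrogate satisfies the upper bound for all $v$ and never acquires more than $m$ sources on a record.*

The proof is in Appendix B.3. The table lists several cases with no restriction on $V$.

| Surrogate | Outputs | Sources per record | Learning constant |
|---|---|---|---|
| Original, any weights | $2N-1$ | any | at least $JK/257$ |
| Groups of logarithmic size | at most $N^2$ | at most $K$ | $\Theta(N/\log N)$ |
| One group per source | at most $K4^J$ | $1$ | between $K/4$ and $8K$ |
| One group | $2^N-1$ | $K$ | between $1/4$ and $8$ |

In the third row, the non-reference no-advice actions join the first group.

Theorem 5 also identifies how much advice is useful. Acquiring more than $\lceil\log(1+D/N)/J\rceil$ sources per record cannot improve the order of $\Lambda^\star$. With $O(N)$ outputs, one source per record is thus as good as all $K$, up to a constant factor.

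## 5 Conclusion

The factor $N$ in reference-conditional classification can be reduced to order $K/m$, independently of the number of experts. Each factor $r$ saved multiplies the number of outputs by $e^{\Theta(r)}$, and no convex fee-independent surrogate has a better exchange rate.

The comparison holds $\log|\mathcal H|$ fixed and lets the approximation error vanish. Larger groups require a model of joint outcomes, which can increase either quantity in an application. The lower bounds concern empirical minimization of a fixed loss with nonadaptive acquisition. They do not cover fee-dependent losses or minimum-distance estimators such as that of Yatracos (1985).

# Appendix

Appendix A proves the lower bounds. Appendix B proves the guarantees for the grouped surrogate and combines the two sides.

## A Proof of Theorem 2

We measure losses and fees in units of $B$, so $B=1$. Fix an admissible $\Lambda$; if there is none, the theorem is immediate. Put $r_0=\sqrt{\Lambda t_0}$, $M=JK$ and $\Omega=\{0,1\}^M$.

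### A.1 Admissibility and test problems

**Lemma A.1.** *Fix a problem with $V\le v$ and its fees. If $\operatorname{Exc}(h_s)\to0$, then $\operatorname{Reg}(h_s)\to0$. If also $\liminf_s\operatorname{Reg}(h'_s)\ge r$ with $0<r\le r_0$, then for every $n$,*
$$
\limsup_{s\to\infty}\Pr\big(h'_s\text{ is an empirical minimizer over }\{h_s,h'_s\}\big)\le8e^{-nr^2/\Lambda}.
$$

*Proof.* For the first claim, apply Definition 2 to $\{h_s\}$ with $\delta=1/2$. Let $s\to\infty$ and then $n\to\infty$.

For the second, we may assume the right side is below $1$. Choose $t<r^2/\Lambda$ with $\delta=8e^{-nt}<1$. For large $s$, the two models are distinct and $\operatorname{Reg}(h'_s)$ exceeds the bound in Definition 2. The probability is then at most $\delta$. Let $t\uparrow r^2/\Lambda$. ∎

All our problems have binary labels, $0$–$1$ loss and advice $A^k\in\{0,1\}^J$. Expert $j$ predicts $1$ without advice and $A^k_j$ with source $k$. When $Y=0$, every no-advice loss is $1$ and the paid losses are the entries of $A$. They can therefore have any law on $\Omega$.

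**Threshold fees.** Suppose $Y=0$. For a paid action $i=(j,k)$ and a level $p\in[0,1]$, set $\beta_j=0$ and $\gamma_k=1-p$. Set all other expert and paid-source fees to $2$. Then $(j,0)$ has expected cost $1$, action $i$ has expected cost $1+\mu_i-p$, and every other action costs at least $2$. If an output is decoded to $i$ with probability $u$, its regret is
$$
\text{at least }u\epsilon\ \text{ when }\mu_i=p+\epsilon,\qquad\text{at least }(1-u)\epsilon\ \text{ when }\mu_i=p-\epsilon. \tag{5}
$$

### A.2 The cost of limited observations

We prove (1). Consider two one-input problems that differ only in the mean $p\pm\epsilon$ of one bit, which is revealed with probability $\rho$. Suppose that, for some fixed fees, the two regrets of every output sum to at least $\epsilon$, where $\epsilon\le r_0$.

Take a surrogate-minimizing sequence for each problem. By Lemma A.1, each has vanishing regret on its own problem, and hence regret at least $\epsilon-o(1)$ on the other. Empirical minimization over the pair is thus a test between the problems whose two error probabilities sum to at most $16e^{-n\epsilon^2/\Lambda}+o(1)$.

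By Le Cam's inequality, this sum is at least $a^{2n}/2$, where the Hellinger affinity of one observation is
$$
a=1-\rho+\rho\Big(\sqrt{p^2-\epsilon^2}+\sqrt{(1-p)^2-\epsilon^2}\Big)=1-\frac{\rho\epsilon^2}{2p(1-p)}+o(\epsilon^2).
$$
Letting $n\to\infty$ and then $\epsilon\to0$ gives $1/\Lambda\le\rho/(p(1-p))$.

For the first term of (1), let $Y$ be Bernoulli with mean $1/2\pm\epsilon$, and let every entry of $A$ equal $Y$. Use zero expert fees and paid-source fees $1/2$. Here $V=0$, $p=1/2$ and $\rho=1$, so $\Lambda\ge1/4$.

For the second term, assume $v>0$. Some source $k$ is acquired with probability $\rho\le m/K$. Let $Y=0$, let $A^k_1$ have mean $v/2\pm\epsilon$, and set the other entries of $A$ to zero. Then $V\le v$ for small $\epsilon$. Threshold fees at $p=v/2$ give $\Lambda\ge vK/(4m)$.

### A.3 Mixability and curvature

From now on $v>0$. For a law $P$ on $\Omega$, *problem $P$* has one input, $Y=0$ and $A=Tz$, where $z\sim P$ and $T\sim\operatorname{Ber}(v)$ are independent. Each paid loss has mean at most $v$, so $V\le v$. The same is true when different inputs use different laws $P$.

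Write $\Phi_W(\theta,Tz)$ for the surrogate loss, and set
$$
\ell(\theta,z)=\mathbb E_{W,T}\,\Phi_W(\theta,Tz),\qquad R(P)=\inf_\theta\mathbb E_P\,\ell(\theta,z).
$$
Let $\operatorname{Exc}_P$ and $\operatorname{Reg}_P$ denote the excess risks in problem $P$. The function $R$ is finite, nonnegative and concave. If $P_\epsilon=(1-\epsilon)P+\epsilon\operatorname{Unif}(\Omega)$, then
$$
R(P_\epsilon)\to R(P)\qquad\text{as }\epsilon\to0. \tag{6}
$$
Indeed, $R(P_\epsilon)\ge(1-\epsilon)R(P)$, and an infimum of linear functions is upper semicontinuous.

The next lemma does not use convexity of the surrogate.

**Lemma A.2.** *There is $\eta_*\in(0,\infty)$ such that the loss*
$$f(\theta,z)=\frac{\eta_*}v\Big(\ell(\theta,z)-\inf_{\theta'}\ell(\theta',z)\Big)$$
*has the following properties.*

*(i) For all outputs $\theta_1,\dots,\theta_s$, all probability weights $p_1,\dots,p_s$ and every law $P$ on $\Omega$,*
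$$\inf_\theta\mathbb E_Pf(\theta,z)\le\mathbb E_P\Big[-\log\sum_ap_ae^{-f(\theta_a,z)}\Big].$$

*(ii) If $F\subseteq\Omega$ and $|F|\ge e^{-M/4}|\Omega|$, then $\max_{z\in F}f(\theta,z)\ge vM/(32\Lambda)$ for every $\theta$.*

*Proof.* **Choosing the scale.** Let $P$ have full support. The support of $(W,T,z)$ is finite and does not depend on $P$. Along a minimizing sequence for $R(P)$, the losses are nonnegative with bounded mean, so they are bounded on this support. Fix a subsequence $\theta^P_s$ whose losses converge pointwise to a function $\Phi^P(W,T,z)$. The limit has mean $R(P)$ and does not depend on $z$ when $T=0$. Define
$$
\Psi_{P,\theta}(\eta)=\mathbb E\exp\big(-\eta[\Phi_W(\theta,Tz)-\Phi^P(W,T,z)]\big).
$$
This function is convex and equals $1$ at $\eta=0$. Let $\eta_*$ be the supremum of those $\eta\ge0$ for which $\Psi_{P,\theta}(\eta)\le1$ for all $\theta$ and all full-support $P$.

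Suppose $\eta_*=\infty$. Then $\Phi^P$ lies pointwise below the loss of every output, so one sequence $\theta_s^P$ is minimizing for every full-support law. By Lemma A.1, its regret vanishes for all these laws and all fees. This contradicts (5). Hence $\eta_*<\infty$, and $\Psi_{P,\theta}(\eta_*)\le1$ by continuity.

**A local quadratic bound.** Fix $\eta>\eta_*$. Choose a full-support $P'$ and an output $\theta'$ with $\Psi_{P',\theta'}(\eta)>1$. By convexity, the derivative $\lambda$ of this function at $\eta$ is positive, and
$$
\Psi_{P',\theta'}(\xi)\ge1+\lambda(\xi-\eta)\qquad(\xi\ge0).
$$
Now take any full-support $P$, any $\theta$, any fees and any $0<r\le\min\{\operatorname{Reg}_P(\theta),r_0\}$. For $y>\operatorname{Exc}_P(\theta)$, Jensen's inequality gives $\Psi_{P,\theta}(\xi)\ge1-\xi y$.

Form a two-input problem that follows problem $P$ with probability $q=\lambda/(\lambda+y)$ and problem $P'$ otherwise. The model $h'=(\theta,\theta')$ has regret at least $qr$. The models $h_s=(\theta^P_s,\theta^{P'}_s)$ have vanishing surrogate excess. Let $\Delta$ be the loss of $h'$ on one record minus the limiting loss of $h_s$. Since $qy=(1-q)\lambda$, for all $\xi\ge0$ we have
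$$
\mathbb Ee^{-\xi\Delta}\ge q(1-\xi y)+(1-q)\big(1+\lambda(\xi-\eta)\big)=1-q\eta y\ge1-\eta y. \tag{7}
$$

On any sample with $\Delta_1+\dots+\Delta_n<0$, the model $h'$ has smaller empirical loss than $h_s$ for all large $s$. There are finitely many samples of size $n$, so Lemma A.1 gives
$$
\Pr(\Delta_1+\dots+\Delta_n<0)\le8e^{-nq^2r^2/\Lambda}.
$$
We use the following case of Cramér's theorem (Dembo and Zeitouni, 1998, Theorem 2.2.3). If $\Delta$ takes finitely many values, $\mathbb E\Delta\ge0$ and $\Pr(\Delta<0)>0$, then
$$
\lim_{n\to\infty}\Pr(\Delta_1+\dots+\Delta_n<0)^{1/n}=\inf_{\xi\ge0}\mathbb Ee^{-\xi\Delta}.
$$
Here $\mathbb E\Delta=\operatorname{Exc}(h')\ge0$. Negative values occur because $\Psi_{P',\theta'}(\eta)>1$ and $q<1$. With (7), we obtain
$$\eta y\ge1-e^{-q^2r^2/\Lambda}.$$

If $\operatorname{Exc}_P(\theta)<r^2/(\eta\Lambda)$, let $y\downarrow\operatorname{Exc}_P(\theta)$ and use $1-e^{-u}\ge u(1-u/2)$. For all sufficiently small $r$, this gives
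$$
\operatorname{Exc}_P(\theta)\ge\chi(r)\frac{r^2}{\eta\Lambda},\qquad
\chi(r)=\Big(1+\frac{r^2}{\lambda\eta\Lambda}\Big)^{-2}\Big(1-\frac{r^2}{2\Lambda}\Big). \tag{8}
$$
In the other case (8) holds because $\chi\le1$, and it is trivial for $r=0$. The function $\chi$ does not depend on $P$, $\theta$ or the fees. It increases to $1$ as $r\downarrow0$.

**Strong concavity.** Let $P^0,P^1$ have full support, and let their means in coordinate $i$ differ by $b\ge0$. Put $P^t=(1-t)P^0+tP^1$. Take an interior point $t$ of a uniform grid on $[0,1]$ with small spacing $\epsilon$. Use threshold fees for action $i$ at level $v\,\mathbb E_{P^t}z_i$.

By (5), the regrets of any $\theta$ under $P^{t+\epsilon}$ and $P^{t-\epsilon}$ are at least two nonnegative numbers with sum $vb\epsilon\le\epsilon$. By (8),
$$
2\,\mathbb E_{P^t}\ell(\theta,z)-R(P^{t+\epsilon})-R(P^{t-\epsilon})\ge c_\epsilon\epsilon^2,\qquad c_\epsilon=\frac{\chi(\epsilon)v^2b^2}{2\eta\Lambda}.
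$$
Taking the infimum over $\theta$ shows that $R(P^t)-c_\epsilon t(1-t)/2$ is concave on the grid. Refining the grid gives, for rational $t\in[0,1]$,
$$
R(P^t)-(1-t)R(P^0)-tR(P^1)\ge\frac{v^2b^2\,t(1-t)}{4\eta\Lambda}. \tag{9}
$$
This holds for every $\eta>\eta_*$. Since $R$ is finite, we must have $\eta_*>0$, and (9) holds with $\eta=\eta_*$. By (6), it extends to all laws $P^0,P^1$.

**Proof of (ii).** Let $P$ be uniform on $F$. Reveal the coordinates of $z$ in order, and put $p_i=P(z_i=1\mid z_1,\dots,z_{i-1})$. These probabilities are rational. Apply (9) with $b=1$ at every nontrivial split and sum. Writing $\delta_z$ for a point mass,
$$
R(P)-\mathbb E_PR(\delta_z)\ge\frac{v^2}{4\eta_*\Lambda}\sum_{i=1}^M\mathbb E\,p_i(1-p_i).
$$
The chain rule for relative entropy and Pinsker's inequality give
$$
\frac M4\ge\log\frac{|\Omega|}{|F|}\ge\sum_i2\,\mathbb E\big(p_i-\tfrac12\big)^2=\frac M2-2\sum_i\mathbb E\,p_i(1-p_i).
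$$
The last sum is therefore at least $M/8$. Since $R(\delta_z)=\inf_\theta\ell(\theta,z)$, we get $\mathbb E_Pf(\theta,z)\ge vM/(32\Lambda)$ for every $\theta$.

**Proof of (i).** Fix a full-support $P$ and an output $\theta$. Average $\Phi_W(\theta,Tz)-\Phi^P(W,T,z)$ over $W$. Call the result $\Delta^0$ when $T=0$ and $\Delta^1(z)$ when $T=1$; set $\Delta^0=0$ if $v=1$. Put $a_0=e^{-\eta_*\Delta^0}$ and $a_1=\mathbb E_Pe^{-\eta_*\Delta^1(z)}$. By Jensen's inequality,
$$(1-v)a_0+va_1\le\Psi_{P,\theta}(\eta_*)\le1.$$
Let $\ell^P(z)=\mathbb E_{W,T}\Phi^P$. The weighted arithmetic–geometric mean inequality gives
$$
\mathbb E_P\exp\Big(-\frac{\eta_*}v\big[\ell(\theta,z)-\ell^P(z)\big]\Big)=\big(a_0^{1-v}a_1^{v}\big)^{1/v}\le1 .
$$
Set $f^P(z)=(\eta_*/v)(\ell^P(z)-R(\delta_z))$, so that $\mathbb E_Pf^P=\inf_\theta\mathbb E_Pf(\theta,z)$. Averaging the last display over $\theta_1,\dots,\theta_s$ gives
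$$\mathbb E_P\Big[e^{f^P(z)}\sum_ap_ae^{-f(\theta_a,z)}\Big]\le1.$$
Jensen's inequality now proves (i) for full-support $P$, and (6) extends it to all $P$. ∎

### A.4 One output fits many patterns

**Lemma A.3.** *Let $\Theta\subseteq\mathbb R^D$ be convex. Let $f:\Theta\times\Omega\to[0,\infty)$ be convex in $\theta$, satisfy $\inf_\theta f(\theta,z)=0$ for every $z$, and have property (i) of Lemma A.2. Then some $\theta$ satisfies*
$$f(\theta,z)\le2\log\big(11(1+D/M)\big)$$
*on a fraction at least $e^{-M/4}$ of $\Omega$.*

*Proof.* **Mixing outputs.** Let $f_{\rm mix}(z)=-\log\sum_ap_ae^{-f(\theta_a,z)}$ and $\epsilon>0$. We claim that some $\theta$ has $f(\theta,\cdot)\le f_{\rm mix}+\epsilon$ on all of $\Omega$. The set of vectors that dominate some $f(\theta,\cdot)$ is convex and upward closed. If it did not contain $f_{\rm mix}+\epsilon$, a separating hyperplane would give a law $P$ with $\mathbb E_Pf_{\rm mix}+\epsilon\le\inf_\theta\mathbb E_Pf$. This contradicts (i).

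**Reducing the loss on a subset.** Suppose $f(\theta_0,\cdot)\le C$ on a nonempty set $F$, and let $s\ge1$ be an integer. We show that there are an output $\theta'$ and a set $F'\subseteq F$ with
$$
f(\theta',\cdot)\le\log s+2\ \text{ on }F',\qquad |F'|\ge(C+1)^{-D/s}|F|. \tag{10}
$$
For each $z$, choose $\theta_z$ with $f(\theta_z,z)\le0.1$. For a tuple $\mathbf z=(z^1,\dots,z^s)\in F^s$, mix $\theta_0$ with weight $1/2$ and each $\theta_{z^a}$ with weight $1/(2s)$, using $\epsilon=0.1$. The resulting output $\theta_{\mathbf z}$ has loss at most $C+1$ on $F$, and at most $\log s+1$ on every entry of $\mathbf z$.

Let $\mathcal K$ be the convex hull of the finitely many $\theta_{\mathbf z}$. Every point of $\mathcal K$ has loss at most $C+1$ on $F$. By convexity, every point of
$$
\frac C{C+1}\,\theta_{\mathbf z}+\frac1{C+1}\,\mathcal K\ \subseteq\ \mathcal K
$$
has loss at most $\log s+2$ on every entry of $\mathbf z$. This set occupies a fraction at least $(C+1)^{-D}$ of the volume of $\mathcal K$ in its affine hull.

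Let $\rho(\theta)$ be the fraction of $F$ on which $f(\theta,\cdot)\le\log s+2$. Draw $\theta$ uniformly from $\mathcal K$ and $\mathbf z$ uniformly from $F^s$, independently. The probability that $\theta$ meets this loss bound on every entry of $\mathbf z$ equals $\mathbb E\rho(\theta)^s$, and it is at least $(C+1)^{-D}$. Some $\theta$ therefore satisfies (10).

**Iterating the reduction.** Put $u=\lceil4D/M\rceil+3\ge4$, $s_k=u^{2k}$ and $C_k=\log s_k+2$. Any fixed output has loss at most $C_k$ on all of $\Omega$ once $k$ is large. Starting there, apply (10) with $(C,s)=(C_{k+1},s_k)$ for decreasing $k$, down to $k=1$.

For $k\ge1$ we have $C_{k+1}+1\le4\log(u^k)+3\le4u^k+3\le e^{u^k}$. The final set therefore has density at least
$$
\exp\Big(-D\sum_{k\ge1}u^{-k}\Big)=e^{-D/(u-1)}\ge e^{-M/4}.
$$
On this set the final output has loss at most $C_1=2\log(eu)$. Since $u\le4(1+D/M)$ and $4e<11$, the lemma follows. ∎

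### A.5 Completing the proof

**Convex surrogates.** The loss $f$ of Lemma A.2 satisfies the assumptions of Lemma A.3. Together they give
$$\frac{vM}{32\Lambda}\le2\log\big(11(1+D/M)\big),$$
which proves (2).

**Bounded pseudo-dimension.** Take $v=1$. If $M<12$, then (3) follows from $\Lambda\ge1/4$. Otherwise put $s=17D'$ and $C=2(\log s+1)$.

For any tuple in $\Omega^s$, apply Lemma A.2(i) to its empirical law, with equal weights on outputs that have loss at most $0.1$ on the respective entries. Some $\theta$ then has average loss at most $\log s+1$ on the tuple. At least half of the entries thus lie in the sublevel set $\{z:f(\theta,z)\le C\}$.

These sets compare $\ell(\theta,\cdot)$ with one fixed threshold function, so they have VC dimension at most $D'$. By Sauer's lemma there are at most $(2^M+1)^{D'}\le e^{MD'}$ of them. If each had density below $e^{-M/4}$, a union bound for a uniformly random tuple would give
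$$
1\le e^{MD'}\,2^s\,e^{-Ms/8}\le e^{MD'-Ms/16}<1,
$$
where we used $M\ge12$. Some sublevel set therefore has density at least $e^{-M/4}$. Lemma A.2(ii) gives $M/(32\Lambda)\le C\le2\log(47D')$, which proves (3). ∎

## B Grouped Reference-Conditional Classification

At a fixed input, let $P_l$ be the true conditional law of $Z^{(l)}$, and put $H_l^2=\sum(\sqrt{P_l}-\sqrt{Q_l})^2$. We use the standard inequalities $\operatorname{TV}\le H$, $H^2\le\operatorname{KL}$ and $\operatorname{TV}\le\sqrt{\operatorname{KL}/2}$.

Let $\widehat i$ be the decoded action and $i^\star$ a Bayes action. Since $\widehat i$ minimizes the estimated cost, the conditional regret satisfies, for any fees,
$$
\operatorname{reg}(x)\le B\big(|\widehat\mu_{\widehat i}-\mu_{\widehat i}|+|\widehat\mu_{i^\star}-\mu_{i^\star}|\big). \tag{11}
$$

**Lemma B.1.** *For $i\in G_l$,*
$$|\widehat\mu_i-\mu_i|\le|\widehat\mu_{i_0}-\mu_{i_0}|+2\sqrt{V_i}\,H_l+H_l^2 .$$

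*Proof.* Write $Z_i=m_i(Z_0)+\xi$, where $m_i(Z_0)=\mathbb E[Z_i\mid Z_0,X=x]$. Choose values of $m_i$ in $[0,1]$ on null events. The means of $m_i(Z_0)$ under $Q_l$ and $P_l$ differ by at most $|\widehat\mu_{i_0}-\mu_{i_0}|$. For the residual,
$$
\sum\xi\,(Q_l-P_l)=2\sum\xi\sqrt{P_l}\big(\sqrt{Q_l}-\sqrt{P_l}\big)+\sum\xi\big(\sqrt{Q_l}-\sqrt{P_l}\big)^2 .
$$
Apply Cauchy–Schwarz with $\sum\xi^2P_l=V_i$ to the first sum, and $|\xi|\le1$ to the second. ∎

### B.1 Proof of Theorem 3

**Expressing the excess.** This step and the next follow the proof of Theorem 1, with groups in place of single actions. Let $k_0$ be the relative entropy between the true and fitted reference marginals. By the chain rule, $\operatorname{KL}(P_l\|Q_l)=k_0+k_l$ with $k_l\ge0$. By (4), the conditional surrogate risk exceeds the corresponding weighted sum of entropies by
$$e(x)=\alpha k_0+w\sum_lk_l .$$
Replace each true conditional probability $p$ by $(1-\epsilon)p+\epsilon/2$. This gives finite measurable logits for which every Bernoulli relative entropy is at most $-\log(1-\epsilon)$. The entropy bound is therefore the infimum, and $\varepsilon=\mathbb Ee(X)$.

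**The first bound.** Pinsker's inequality gives $|\widehat\mu_i-\mu_i|^2\le(k_0+k_l)/2$ for $i\in G_l$, and $|\widehat\mu_{i_0}-\mu_{i_0}|^2\le k_0/2$. The regret vanishes if $\widehat i=i^\star$. Otherwise each group contains at most $\kappa$ of these two actions, so (11) gives
$$
\operatorname{reg}(x)^2\le B^2\Big(2k_0+\kappa\sum_lk_l\Big)\le B^2\max\{2/\alpha,\kappa/w\}\,e(x).
$$
Jensen's inequality finishes this case.

**The second bound.** We have $k_0\le e(x)/\alpha$ and $H_l^2\le k_0+k_l\le c\,e(x)$. Lemma B.1 and (11) give
$$
\operatorname{reg}(x)\le2B\Big(\sqrt{e(x)/(2\alpha)}+2\sqrt{c\,e(x)\max_iV_i(x)}+c\,e(x)\Big).
$$
Integrate and apply Cauchy–Schwarz. ∎

### B.2 Proof of Theorem 4

We may assume $\varepsilon_{\mathcal H}<\infty$.

**Exponential moments.** For a model $h$, define
$$
\Delta_h=\sum_lW_l\,\mathbb E_U\log\frac{P_l(Z^{(l)}\mid X)}{Q_l(Z^{(l)}\mid X)},\qquad
s_h(x)=\frac1L\sum_lH_l^2(x),\qquad S_h=\mathbb E\,s_h(X).
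$$
By (4), $\Delta_h$ differs from $\widetilde\Phi$ by an integrable term that does not depend on $h$. Also $\mathbb E\Delta_h=\operatorname{Exc}(h)$. For $\eta>0$, Jensen's inequality over $l$ and $U$, together with the independence of $W$, gives
$$
\mathbb Ee^{-\eta\Delta_h}\le\frac1L\sum_l\mathbb E_X\sum_{z:P_l(z\mid X)>0}P_l(z\mid X)^{1-\eta}Q_l(z\mid X)^\eta .
$$
Hence $\mathbb Ee^{-\Delta_h}\le1$ and $\mathbb Ee^{-\Delta_h/2}\le1-S_h/2\le e^{-S_h/2}$.

**Controlling the empirical minimizer.** Let $T_h$ be the sum of $\Delta_h$ over the sample. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$
nS_h\le T_h+2\log(2|\mathcal H|/\delta)\qquad\text{for all }h\in\mathcal H.
$$
Let $h^\circ$ attain $\varepsilon_{\mathcal H}$. The variable $e^{-T_{h^\circ}}-1+T_{h^\circ}$ is nonnegative and has mean at most $n\varepsilon_{\mathcal H}$. Thus $T_{h^\circ}\le1+2n\varepsilon_{\mathcal H}/\delta$ with probability at least $1-\delta/2$.

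On both events, $T_{\widehat h}\le T_{h^\circ}$ and $1\le2\log2$ give $S_{\widehat h}\le2\tau$. Neither event involves the fees.

**Controlling the decision.** For any model, every estimation error $|\widehat\mu_i-\mu_i|$ is at most $\max_lH_l\le\sqrt{Ls_h}$. The reference error is at most $\min_lH_l\le\sqrt{s_h}$. By (11), Lemma B.1 and Cauchy–Schwarz,
$$
\operatorname{Reg}(h)\le2B\min\Big\{\sqrt{LS_h},\ \ \sqrt{S_h}+2\sqrt{LVS_h}+LS_h\Big\}.
$$
Substituting $S_{\widehat h}\le2\tau$ proves the stated inequality.

Both bounds are subadditive in $\tau$, so the contribution of $\varepsilon_{\mathcal H}/\delta$ can be placed in $\omega_{n,\delta}$. Hence $8L$ is admissible. For sufficiently small $t_0$, so is any number above $(\sqrt8+\sqrt{32vL})^2$. This last quantity is at most $16+64vL$. ∎

### B.3 Proof of Theorem 5

**Upper bound.** Let $r=\lfloor\log_2((D-1)/(N-1))\rfloor\ge1$. Divide the sources into $\lceil K/m\rceil$ bundles of at most $m$ sources. Assign each paid action to the bundle of its source, and assign the non-reference no-advice actions to the first bundle. Cut each bundle's actions into groups of size $r$, with at most one smaller group per bundle. Train on one uniformly chosen group per record. This acquires at most $m$ sources.

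Each action has at most $2^r$ logits, so the model uses at most $1+(N-1)2^r\le D$ outputs. Any further outputs are ignored. Since $D/N\le(D-1)/(N-1)<2^{r+1}$, we have $1+D/N\le5^r$, and so $\log(1+D/N)\le2r$. Therefore
$$
L\le\frac{N-1}r+\Big\lceil\frac Km\Big\rceil\le\frac{2N}{\log(1+D/N)}+\frac{2K}m .
$$
Theorem 4 gives the upper bound.

**Lower bound.** We have $JK\ge N/2$ and $D/N\ge3/2$. Hence
$$11\big(1+D/(JK)\big)\le22(1+D/N)\le(1+D/N)^5 .$$
Theorem 2 gives
$$
\Lambda^\star\ge\max\Big\{\frac14,\ \frac{vK}{4m},\ \frac{vN}{640\log(1+D/N)}\Big\}
\ge\frac1{648}\Big(1+\frac{vK}m+\frac{vN}{\log(1+D/N)}\Big).\qquad∎
$$
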